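# Sharp Limits on the Speedup from Symmetric State-Dependent Weights in Distributed Gradient Descent over I.I.D. Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much state-dependent weights can accelerate the distributed gradient algorithm studied by Alaviani and Kelkar. The costs of $m$ agents are smooth and strongly convex on $\mathbb R^n$. The communication graphs are undirected, independent and identically distributed (i.i.d.), and of degree at most $\Delta$, and the weights are symmetric. For every such network that is connected over time, the best worst-case root-mean-square error is asymptotically of order $1/(\gamma_n t)$, where $\gamma_n$ is a nonlinear spectral gap. The largest factor by which state-dependent weights can improve on the best state-independent weights is shown to be of order
$$1+\min\left\{\frac{\log\Delta}{n},\ \frac{\log m}{n\log(2+n^{-1}\log m)}\right\}$$
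for all $m,\Delta,n$. The constants in this estimate depend only on the condition number and the relaxation parameter. An explicit network attains this order with a local rule, whereas weights that are continuous functions of the current state gain at most a constant factor. The main tool is a sharp bound on the variance that a nonexpansive map into $\mathbb R^n$ can retain from $m$ Euclidean points, which extends a recent theorem for $n=1$. For pure averaging, the sharp dependence on $m$ and $n$ is also obtained for directed i.i.d. networks with arbitrary doubly stochastic weights.

## 1 Introduction

In many multi-agent systems, the weight of a link depends on the states of the agents. This dependence may be imposed by the application, as in flocking, opinion dynamics, and wireless robotic networks. Alaviani and Kelkar [1], following [2, 3], studied a gradient algorithm with such weights over *random* networks. They observed that the mixing operator is quasi-nonexpansive, and left the rate of convergence for future work [1, Remark 5].

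State dependence may also be introduced on purpose, in order to converge faster. Examples are load balancing [4], greedy gossip [5], and maximal dissent [6]. These works analyze particular rules. A quadratic lower bound for smooth memoryless averaging rules on a path is given in [7]. It is natural to ask how much *any* state-dependent rule can gain over well-chosen state-independent weights.

A related static question arises for the fastest mixing Markov chain [8, 9]. On a fixed graph, the optimal spectral gap and its scalar analogue differ by a factor $O(\log\Delta)$ [10, 11], and this is sharp [10]; see also [12, 13]. Spalding-Jamieson [14] recently found the optimal average distortion of $m$ Euclidean points in the *line*, which corresponds to a factor $\log m/\log\log m$. For states in $\mathbb R^n$, these methods give the upper bounds $O(1+n^{-1}\log\Delta)$ and $O(\log m/\log\log m)$. When the degree is unrestricted and $1\ll n\ll\log m$, neither is sharp.

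This paper answers the question for symmetric weights over i.i.d. undirected networks, with smooth strongly convex costs and deterministic diminishing step sizes. We first find the order of the best asymptotic error of the algorithm on each network (Theorem 1). We then prove a dimension reduction theorem that is sharp for every target dimension (Theorem 2). With a matching example, this gives the largest speedup jointly in the number of agents, the degree, and the dimension (Theorem 3). In particular, the symmetric weights admitted in [1], including Cucker–Smale weights, gain at most a constant factor. For averaging without costs, we remove the symmetry assumption (Theorem 4). No convergence result of [1] is used, and numerical constants are not optimized.

Section 2 collects the tools, and Section 3 states the problem. Section 4 presents the results, and Section 5 gives the extremal network. Section 6 concludes. The longer proofs are in the appendices.

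*Notations:* $|\cdot|$ is the Euclidean norm, $\log$ is the natural logarithm, and $a_+=\max\{a,0\}$. A tuple $y=(y_1,\dots,y_m)\in(\mathbb R^d)^m$ is treated as an $m\times d$ matrix, with the Frobenius inner product and norm $\|y\|$. Its mean is $\bar y$, and its *disagreement* is
$$V(y)=\sum_i|y_i-\bar y|^2=\frac1{2m}\sum_{i,j}|y_i-y_j|^2 .$$
For random $y$, $\|y\|_{L^2}=(E\|y\|^2)^{1/2}$. The second smallest eigenvalue of a symmetric matrix is $\lambda_2$. The standard normal distribution function is $\Phi$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Preliminaries

A *Laplacian* is a symmetric $m\times m$ matrix $L$ with zero row sums and nonpositive off-diagonal entries. It satisfies
$$\langle y,Ly\rangle=\sum_{i<j}|L_{ij}|\,|y_i-y_j|^2. \tag{1}$$

**Definition 1.** For a nonempty compact convex set $\mathcal L$ of Laplacians, let
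$$\Gamma(y)=\max_{L\in\mathcal L}\langle y,Ly\rangle,\qquad \gamma_d=\min_{y\in(\mathbb R^d)^m,\ V(y)=1}\Gamma(y),\qquad \gamma_*=\max_{L\in\mathcal L}\lambda_2(L).$$

The number $\lambda_2(L)$ is the minimum of $\operatorname{tr}(LX)$ over $X\succeq0$ with $X\mathbf 1=0$ and $\operatorname{tr}X=1$. Writing $X=yy^T$ and applying the minimax theorem gives
$$\gamma_*=\gamma_m\le\gamma_d\quad\text{for all }d. \tag{2}$$

We use four standard facts.

**Lemma 1.** [15] *Let $g$ be a standard Gaussian vector.*

*(i) If $F_1,\dots,F_N$ are $s$-Lipschitz real functions and $g_1,\dots,g_N$ are possibly dependent copies of $g$, then $E\max_j|F_j(g_j)-EF_j(g)|\le s\sqrt{2\log(2N)}$.*

*(ii) If a closed set has Gaussian measure $\Phi(b)$, then its closed $s$-neighborhood has Gaussian measure at least $\Phi(b+s)$.*

**Lemma 2.** [16] *A Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^n$ extends to $\mathbb R^d$ with the same Lipschitz constant.*

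**Lemma 3.** [17] *There is a set $\mathcal N$ of at most $5^n$ unit vectors in $\mathbb R^n$ such that $\max_{\theta\in\mathcal N}\langle\theta,z\rangle\ge|z|/2$ for all $z$.*

**Lemma 4.** (cf. [18]) *Let $e_t,h_t\ge0$, $b_t\in[0,1]$, and $\sum b_t=\infty$. If $e_{t+1}\le(1-b_t)e_t+b_th_t$ for all large $t$, then $\limsup e_t\le\limsup h_t$.*

## 3 Problem Formulation

Fix $0<\rho<K$ and $\eta\in(0,1)$. There are $m\ge2$ agents, and agent $i$ has a cost $f_i:\mathbb R^n\to\mathbb R$. Let $x^*$ minimize $f(x)=\sum_if_i(x_i)$ subject to $x_1=\dots=x_m$.

**Assumption 1.** *Each $f_i$ is $\rho$-strongly convex with $K$-Lipschitz gradient, and $\|\nabla f(x^*)\|\le1$.*

The last condition fixes the scale. An *instance* consists of such costs and a deterministic initial point $x_0$.

**Assumption 2.** *The graphs $G_0,G_1,\dots$ are independent copies of a random undirected graph $G$ on $\{1,\dots,m\}$. The union of the graphs that have positive probability is connected.*

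We call the law of $G$ the *network*. It has *degree at most $\Delta$* if every graph of positive probability does. Let $\mathcal S(G)$ be the polytope of symmetric stochastic matrices whose off-diagonal entries vanish outside the edges of $G$. The algorithm of [1] is
$$x_{t+1}=\alpha_t\big(x_t-\beta\nabla f(x_t)\big)+(1-\alpha_t)\big((1-\eta)x_t+\eta W_tx_t\big), \tag{3}$$
where $\beta\in(0,2/K)$ and the deterministic steps $\alpha_t\in[0,1]$ satisfy $\alpha_t\to0$ and $\sum\alpha_t=\infty$.

**Definition 2.** A *rule* selects $W_t\in\mathcal S(G_t)$ as a measurable function of $G_0,\dots,G_t$, of $x_0,\dots,x_t$, and of auxiliary randomness independent of the graphs. The rule is

1. *state-independent* if it does not use $x_0,\dots,x_t$;
2. *continuous* if $W_t=W(G_t,x_t)$ for a fixed function $W$ that is continuous in $x$.

The symmetric weights allowed by [1, Assumption 1] are continuous rules. A general rule may be discontinuous and may use the whole history of all agents.

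A *scheme* is a rule together with $\beta$ and $\{\alpha_t\}$. Its *error constant* is
$$\mathcal E=\sup_{\text{instances}}\ \limsup_{t\to\infty}\ t\,\|x_t-x^*\|_{L^2}\in[0,\infty].$$
Let $\mathcal E_{\rm dep}$, $\mathcal E_{\rm ind}$, and $\mathcal E_{\rm cont}$ be the infima of $\mathcal E$ over schemes with arbitrary, state-independent, and continuous rules, respectively.

**Problem 1:** *Determine the order of these constants on each network. Determine how large the speedup $\mathcal E_{\rm ind}/\mathcal E_{\rm dep}$ can be, given $m$, $\Delta$, and $n$.*

To a network we attach the set $\mathcal L$ of all matrices $E[I-W(G)]$, where $W(G)\in\mathcal S(G)$ for every $G$. Definition 1 then gives
$$\Gamma(y)=E\max_{W\in\mathcal S(G)}\langle y,(I-W)y\rangle, \tag{4}$$
and Assumption 2 implies $0<\gamma_*\le\gamma_n\le2$.

## 4 Algorithm and Its Best Convergence Rate

Put $L_t=I-W_t$ and $B_t=(1-\alpha_t)\eta L_t$. Then (3) becomes
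$$x_{t+1}=x_t-B_tx_t-\alpha_t\beta\nabla f(x_t).$$
Since $0\preceq B_t\preceq2\eta I$, every $z$ satisfies
$$\|z-B_tz\|^2\le\|z\|^2-2(1-\eta)\langle z,B_tz\rangle. \tag{5}$$
The *greedy rule* selects the vertex $W$ of $\mathcal S(G_t)$ that maximizes $\langle x_t,(I-W)x_t\rangle$, breaking ties in a fixed order.

### 4.1 Rate on a Given Network

**Theorem 1.** *Under Assumptions 1 and 2, let $c_1=\frac{1-\eta}{3\rho\eta}$ and $c_2=\frac{6K}{\rho^2\eta(1-\eta)}$. Then*
$$\mathcal E_{\rm dep}\in\Big[\frac{c_1}{\gamma_n},\frac{c_2}{\gamma_n}\Big],\qquad \mathcal E_{\rm ind},\ \mathcal E_{\rm cont}\in\Big[\frac{c_1}{\gamma_*},\frac{c_2}{\gamma_*}\Big].$$

*Proof.* There are three steps.

*Step 1: upper bounds.* Apply Lemma 5 in Appendix A to the greedy rule with $\gamma=\gamma_n$. Apply it also, with $\gamma=\gamma_*$, to weights $W(G)$ that attain $\gamma_*$. The latter rule is both state-independent and continuous.

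*Step 2: lower bound for arbitrary rules.* Here and in Step 3 we may assume $\mathcal E<\infty$. Let $y$ attain $\gamma_n$, with $\bar y=0$. By (4), $E\langle y,L_ty\rangle\le\gamma_n$ for every $t$ and every instance. Lemma 6 in Appendix B gives $\mathcal E\ge c_1/\gamma_n$.

*Step 3: lower bound for the two restricted classes.* We have $EL_t\in\mathcal L$, because $E[W_t\mid G_t]\in\mathcal S(G_t)$. For a state-independent rule, $EL_t$ does not depend on the instance. By compactness, the averages $T^{-1}\sum_{t=T}^{2T-1}EL_t$ converge to some $L\in\mathcal L$ along a subsequence of the set $\mathcal T$ of Lemma 6.

For a continuous rule and any instance with $x^*=0$, we have $x_t\to0$ in probability. There are finitely many graphs and the weights are bounded, so $EL_t\to L:=E[I-W(G,0)]$.

In both cases $L$ is fixed before $y$ is chosen. Choose $y$ with $\bar y=0$, $\|y\|=1$, and $\langle y,Ly\rangle=\lambda_2(L)\le\gamma_*$, and apply Lemma 6. ∎

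**Remark 1.** Lemma 6 does not use independence of the graphs. On any subgraph of the path, the vector $y_i=i$ has $\langle y,L_ty\rangle\le m/2$ and $V(y)=m(m^2-1)/12$. Hence every scheme has $\mathcal E\ge c_1(m^2-1)/6$ on the dependent warehouse network of [1, Example 1].

### 4.2 The Largest Speedup

Put $\ell=(\log m)/n$. For $1\le\Delta\le\infty$, define
$$\Psi=1+\frac{\ell}{\log(2+\ell)},\qquad \Lambda=\min\Big\{1+\frac{\log\Delta}{n},\ \Psi\Big\}.$$
A Gaussian linear projection into $\mathbb R^n$, rescaled to be nonexpansive on $m$ given points, retains a fraction of order at least $1/(1+\ell)$ of their variance. A nonlinear map gives a better guarantee.

**Theorem 2.** *For all $m\ge2$, $n,d\ge1$, and $v\in(\mathbb R^d)^m$, there is $y\in(\mathbb R^n)^m$ such that*
$$|y_i-y_j|\le|v_i-v_j|\ \text{ for all }i,j,\qquad V(y)\ge\frac c\Psi\,V(v).$$

*Proof.* See Appendix C.

The case $n=1$ is due to Spalding-Jamieson [14]. Stacking $n$ scalar maps does not by itself give Theorem 2, since all of them may stretch the same pair of points. The proof below controls all directions of $\mathbb R^n$ at once.

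Apply Theorem 2 to a tuple $v$ that attains $\gamma_m$. By (1) and (2), every compact convex set of Laplacians satisfies
$$\gamma_n\le C\Psi\gamma_*. \tag{6}$$

The following is the main result.

**Theorem 3.** *Let Assumption 1 hold, and let $\kappa=18K/(\rho(1-\eta)^2)$. For all $m\ge2$, $n\ge1$, and $1\le\Delta\le\infty$,*
$$\frac c\kappa\,\Lambda\ \le\ \sup\frac{\mathcal E_{\rm ind}}{\mathcal E_{\rm dep}}\ \le\ C\kappa\,\Lambda,$$
*where the supremum is over networks on $m$ agents that satisfy Assumption 2 and have degree at most $\Delta$. On every such network, $\mathcal E_{\rm ind}/\mathcal E_{\rm cont}\le\kappa$.*

*Proof.* Since $\kappa=c_2/c_1$, Theorem 1 gives the last claim. It also shows that the speedup is within a factor $\kappa$ of $\gamma_n/\gamma_*$. We bound this ratio in two steps.

*Step 1: upper bound.* Combining (6) with Lemma 7 in Appendix D gives $\gamma_n/\gamma_*\le C\Lambda$.

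*Step 2: lower bound.* Let $w=\Lambda-1$. If $w<12$, take a uniformly random single edge. It has $\gamma_n/\gamma_*\ge1\ge\Lambda/13$.

Otherwise let $q=\lfloor\sqrt{w/3}\rfloor\ge2$ and $k=nq^2$. Then $k\log15\le nw\le\log\Delta$. Also $q^2\le w/3\le\ell$, so
$$k\log q\le\tfrac16\,nw\log(2+\ell)\le\log m .$$
Thus $15^k\le\Delta$ and $q^k\le m$, and the network of Section 5 is admissible. By Proposition 1 below, it has $\gamma_n/\gamma_*\ge cq^2$. Finally, $q^2\ge w/12\ge\Lambda/13$. ∎

**Remark 2.** Step 2 with $\Delta=\infty$ shows that (6), and hence Theorem 2, is sharp up to an absolute constant for all $m$ and $n$. For fixed $\kappa$ and $\Delta<m$, the largest speedup stays bounded exactly when $\log\Delta=O(n)$.

### 4.3 Averaging over Directed Networks

Now let the $G_t$ be i.i.d. directed graphs, and let a rule select any doubly stochastic matrix whose off-diagonal entries are supported on $G_t$. Consider the mixing part of (3),
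$$x_{t+1}=(1-\eta)x_t+\eta W_tx_t .$$
Let $\tau_{\rm dep}$ be the least $T$ for which some rule achieves $EV(x_T)\le V(x_0)/4$ for all $x_0\in(\mathbb R^n)^m$. Define $\tau_{\rm ind}$ in the same way for state-independent rules.

**Theorem 4.** *Every i.i.d. directed network with $\tau_{\rm dep}<\infty$ satisfies $\tau_{\rm ind}\le C\Psi\,\tau_{\rm dep}$. For all $m\ge2$ and $n\ge1$, some such network satisfies $\tau_{\rm ind}\ge c(1-\eta)^2\Psi\,\tau_{\rm dep}$.*

*Proof.* The upper bound runs the given rule on fictitious states, in the spirit of the cut-matching game [19]. Fix a rule that attains $T=\tau_{\rm dep}$. Let $P_y$ be the random product of its first $T$ update matrices when $x_0=y$. This product is doubly stochastic, so $L_y=I-E[P_y^{\top}P_y]$ is a Laplacian. For all $x$ and $y$,
$$EV(P_yx)=V(x)-\langle x,L_yx\rangle,\qquad \langle y,L_yy\rangle\ge\tfrac34V(y).$$
The closed convex hull of the $L_y$ is compact and has $\gamma_n\ge3/4$. By (6) and continuity of $\lambda_2$, some finite convex combination $\sum_j\pi_jL_{y^j}$ has $\lambda_2\ge c/\Psi$.

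Divide time into blocks of length $T$. In each block, draw $j$ with probability $\pi_j$. Use the weights that the given rule would select if started from $y^j$, with the graphs of that block and fresh auxiliary randomness. This new rule is state-independent, and each block multiplies $EV$ by at most $1-c/\Psi$. The upper bound follows.

For the lower bound, use the network from Step 2 of Theorem 3 with $\Delta=\infty$, reading edges as two-way links. Its graphs are stars. Every doubly stochastic matrix on a star is symmetric, because a leaf $j$ and the center $i$ satisfy $W_{ij}=1-W_{jj}=W_{ji}$. Hence (5) holds with $B_t=\eta L_t$. The greedy rule multiplies $EV$ by at most $1-2\eta(1-\eta)\gamma_n$ per step, so
$$\tau_{\rm dep}\le\frac{2}{\eta(1-\eta)\gamma_n}.$$

Take a state-independent rule that attains $T=\tau_{\rm ind}$. Choose $x_0=y$ with $\bar y=0$, $\|y\|=1$, and $\sum_{t<T}E\langle y,L_ty\rangle\le T\gamma_*$. By (5) and the Cauchy–Schwarz inequality,
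$$\|x_{t+1}-y\|^2-\|x_t-y\|^2\le2\langle y,B_tx_t\rangle-2(1-\eta)\langle x_t,B_tx_t\rangle\le\frac{\langle y,B_ty\rangle}{2(1-\eta)} .$$
Since $\|x_T\|_{L^2}\le1/2$, summation gives
$$\frac14\le E\|x_T-y\|^2\le\frac{\eta T\gamma_*}{2(1-\eta)}.$$
Therefore $\tau_{\rm ind}/\tau_{\rm dep}\ge(1-\eta)^2\gamma_n/(4\gamma_*)\ge c(1-\eta)^2\Psi$. ∎

## 5 Example

High-dimensional proximity graphs supply the known scalar gap examples [10, 20]. For vector states we use a grid whose resolution is matched to $n$. This keeps the number of agents small enough to meet the upper bound.

**Example 1.** Let $q\ge2$ be an integer, let $k=nq^2$, and let $m\ge q^k$. Divide $[0,1]^k$ into $q^k$ cubic cells of side $1/q$. Each cell $Q$ has diameter $\sqrt n$, and its center is denoted by $o_Q$. Write $Q\sim Q'$ if $|o_Q-o_{Q'}|\le3\sqrt n$; in particular, $Q\sim Q$. Assign the agents to cells as evenly as possible, and let $Q(i)$ be the cell of agent $i$.

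At each time, a uniformly random agent $i$ wakes up. One agent is drawn uniformly from each cell $Q'\sim Q(i)$. The graph $G$ is the star joining $i$ to the drawn agents other than $i$.

**Proposition 1.** *This network satisfies Assumption 2, has degree at most $15^k$, and has*
$$\gamma_*\le\frac{288}{mq^2},\qquad \gamma_n\ge\frac1{81m}.$$

*Proof.* See Appendix E.

The edge weights of a star sum to at most one. The greedy rule therefore amounts to giving weight one to the edge between the awake agent and the neighbor whose state is farthest from its own. This is the local selection rule of [5, 6]. Thus the largest order of speedup is attained using only the states of current neighbors.

## 6 Conclusions and Future Work

For symmetric weights on i.i.d. networks and smooth strongly convex costs, the best error constant of algorithm (3) has order $1/\gamma_n$. With the condition number and $\eta$ fixed, the largest gain over state-independent weights has order $\Lambda$, and continuous rules gain only a constant factor. For averaging with arbitrary doubly stochastic weights and fixed $\eta$, the largest gain has order $\Psi$. The optimization error constant for nonsymmetric weights is not determined here. Neither is the largest speedup when successive graphs are dependent.

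## Appendix A

**Lemma 5.** *Let Assumptions 1 and 2 hold. Suppose that $W_t=W(G_t,x_t)$ and that, for some $\gamma\in(0,2]$,*
$$E\langle x,(I-W(G,x))x\rangle\ge\gamma V(x)\quad\text{for all }x.$$
*With $\beta=1/K$, $\alpha_0=1$, and $\alpha_t=\min\{1,2K/(\rho t)\}$, we have $\mathcal E\le c_2/\gamma$.*

*Proof.* Put $s_t=\alpha_t\beta$. For $0\le s\le1/K$, the map $x\mapsto x-s\nabla f(x)$ is $(1-\rho s)$-Lipschitz. Also $W_t$ fixes $x^*$ and has operator norm one. Hence (3) gives
$$\|x_{t+1}-x^*\|\le(1-\rho s_t)\|x_t-x^*\|+s_t,$$
so the iterates are bounded by a deterministic constant.

Let $P$ be the orthogonal projection onto the consensus subspace. Put
$$u_t=\|x_t-Px_t\|_{L^2},\qquad w_t=\|Px_t-x^*\|_{L^2},\qquad b=\eta(1-\eta)\gamma\le\tfrac12 .$$
The graph $G_t$ is independent of $x_t$. Applying (5) to $x_t-Px_t$ and using $\sqrt{1-2a}\le1-a$ gives
$$u_{t+1}\le\big(1-(1-\alpha_t)b\big)u_t+s_t(1+Ku_t+Kw_t).$$
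Next, $PB_t=0$ and $P\nabla f(x^*)=0$. Comparing $\nabla f(x_t)$ with $\nabla f(Px_t)$ therefore gives
$$w_{t+1}\le(1-\rho s_t)w_t+Ks_tu_t .$$
For large $t$ we have $s_t=2/(\rho t)$, and thus
$$(t+1)u_{t+1}\le(1-b+o(1))\,tu_t+(2/\rho+o(1))(1+Ku_t+Kw_t),$$
$$(t+1)w_{t+1}\le(1-1/t)\,tw_t+t^{-1}(2K/\rho+o(1))\,tu_t .$$
By Lemma 4, $tu_t$ is bounded and $\limsup tw_t\le(2K/\rho)\limsup tu_t$. In particular, $u_t,w_t\to0$. A second use of Lemma 4 gives $\limsup tu_t\le2/(\rho b)$. Hence $\limsup t(u_t+w_t)\le6K/(\rho^2b)=c_2/\gamma$. ∎

## Appendix B

**Lemma 6.** *For every scheme with $\mathcal E<\infty$ there is an infinite set $\mathcal T\subseteq\mathbb N$ with the following property. To each $y\in(\mathbb R^n)^m$ with $\bar y=0$ and $\|y\|=1$ there corresponds an instance with $x^*=0$. If $\gamma>0$ and, on that instance,*
$$\liminf_{T\in\mathcal T,\ T\to\infty}\ \frac1T\sum_{t=T}^{2T-1}E\langle y,L_ty\rangle\le\gamma, \tag{7}$$
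*then $\mathcal E\ge c_1/\gamma$.*

*Proof.* Choose $h\in(\rho,\min\{K,2\rho\})$ such that $a_t:=h\beta\alpha_t\ne1$ for all $t$. Only countably many values of $h$ are excluded. Take $f_i(s)=\frac h2|s-y_i/h|^2$ and any $x_0$ with $\bar x_0\ne0$. Then $x^*=0$, Assumption 1 holds, and $z_t=hx_t$ satisfies
$$z_{t+1}=z_t-B_tz_t+a_t(y-z_t). \tag{8}$$

The mean is $\bar z_t=\bar z_0\prod_{s<t}(1-a_s)$, and $\mathcal E<\infty$ forces it to be $O(1/t)$. No factor vanishes and $a_s\to0$, so $\sum_{s<t}a_s\ge(1-o(1))\log t$. Put $S_T=\sum_{t=T}^{2T-1}a_t$. Summing over dyadic intervals shows that $\limsup S_T\ge\log2>2/3$. The set $\mathcal T=\{T:S_T\ge2/3\}$ is therefore infinite, and it does not depend on $y$.

Fix $M>h\mathcal E$. For large $T$, we have $\|z_t\|_{L^2}\le M/T$ whenever $T\le t\le2T$. In what follows, $T\to\infty$ within $\mathcal T$, and sums run over $T\le t<2T$. Taking the inner product of (8) with $y$ and summing gives
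$$\sum E\langle y,B_tz_t\rangle\ge S_T\Big(1-\frac MT\Big)-\frac{2M}T=(1-o(1))S_T. \tag{9}$$
By (8), $\|z_t-B_tz_t\|^2\ge\|z_{t+1}\|^2-2a_t\langle z_{t+1},y-z_t\rangle$. Combining this with (5) and summing gives
$$2(1-\eta)\sum E\langle z_t,B_tz_t\rangle\le\frac{M^2}{T^2}+\frac{2MS_T}T\Big(1+\frac MT\Big)=(1+o(1))\frac{2MS_T}T. \tag{10}$$
Since $0\preceq B_t\preceq\eta L_t$, the Cauchy–Schwarz inequality yields
$$\Big(\sum E\langle y,B_tz_t\rangle\Big)^2\le\eta\Big(\sum E\langle y,L_ty\rangle\Big)\Big(\sum E\langle z_t,B_tz_t\rangle\Big).$$
Insert (9) and (10), divide by $S_T$, and pass to a subsequence given by (7). The result is $2/3\le\eta\gamma M/(1-\eta)$. Let $M\downarrow h\mathcal E$ and use $h\le2\rho$. ∎

## Appendix C

*Proof of Theorem 2.* We show that, after a few points are discarded, a Gaussian projection keeps all nearby pairs close. Lemma 2 then turns it into a Lipschitz map. Concentration over a net of directions is used as in Milman's proof of Dvoretzky's theorem [17].

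The case $V(v)=0$ is trivial, so normalize to $\bar v=0$ and $V(v)=m$. Let $I,J$ be independent uniform indices. If $E|v_I|\le1/2$, then $y_i=(|v_i|,0,\dots,0)$ is nonexpansive and has $V(y)\ge3m/4$. Assume from now on that $E|v_I|>1/2$.

*Step 1: a projection separates many pairs.* Let $Z=|v_I-v_J|$. Then $EZ^2=2$, and Jensen's inequality gives $EZ\ge E|v_I|>1/2$. From $EZ\le\frac14+\sqrt{2\Pr(Z\ge1/4)}$ we obtain $\Pr(Z\ge1/4)\ge1/32$.

Let $A$ be an independent $n\times d$ standard Gaussian matrix, and let $p_i=Av_i/\sqrt n$. The variable $\xi=\chi_n^2/n$ has mean one and second moment at most three. The Paley–Zygmund inequality gives $\Pr(\xi\ge1/4)\ge3/16$. Hence
$$\Pr(|p_I-p_J|\ge1/8)\ge3\cdot2^{-9}. \tag{11}$$

*Step 2: choice of a radius.* Set
$$k=1+\lfloor\log_8(1+\ell)\rfloor,\qquad \psi=1+\ell/k,\qquad \varepsilon=2^{-22},\qquad \delta=\varepsilon/\sqrt\psi .$$
Then $\psi\le C\Psi$. Also $\psi\ge(1+\ell)/k\ge8^{k-1}/2^{k-1}$, so $2^k\delta\le2\varepsilon$.

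Let $\mathcal B_i(s)=\{j:|v_j-v_i|\le s\}$. Since $1\le|\mathcal B_i(s)|\le m$, telescoping shows that some $R\in\{\delta,2\delta,4\delta,\dots,2^{k-1}\delta\}$ satisfies
$$E\log\frac{|\mathcal B_I(2R)|}{|\mathcal B_I(R)|}\le\frac{\log m}k\le n\psi .$$
Put $\lambda=\sqrt{n\psi}/R$ and define
$$F_{i,s}(g)=\frac1\lambda\log\sum_{j\in\mathcal B_i(s)}e^{\lambda\langle g,v_j-v_i\rangle},\qquad b_i(s)=EF_{i,s}(g),$$
where the expectation is over a standard Gaussian $g\in\mathbb R^d$. Both quantities are nondecreasing in $s$. The gradient of $F_{i,s}$ is a convex combination of vectors of norm at most $s$, so $F_{i,s}$ is $s$-Lipschitz. Jensen's inequality, applied over $j$ for the lower bound and over $g$ for the upper bound, gives
$$\frac{\log|\mathcal B_i(s)|}\lambda\le b_i(s)\le\frac{\log|\mathcal B_i(s)|}\lambda+\frac{\lambda s^2}2 .$$
Consequently,
$$E[b_I(2R)-b_I(R)]\le n\psi/\lambda+2\lambda R^2=3R\sqrt{n\psi}.$$
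Split $[R,2R]$ into $R/\delta$ intervals of length $\delta$. One of them, say $[r,r+\delta]$, satisfies
$$E[b_I(r+\delta)-b_I(r)]\le3\delta\sqrt{n\psi}=3\varepsilon\sqrt n. \tag{12}$$
The radius $r$ is deterministic, and $r+\delta\le2\varepsilon$.

*Step 3: control of nearby pairs.* With $\mathcal N$ from Lemma 3, put
$$D_i=\max_{\theta\in\mathcal N,\ s\in\{r,r+\delta\}}|F_{i,s}(A^T\theta)-b_i(s)|,\qquad H_i=b_i(r+\delta)-b_i(r)+2D_i\ge0 .$$
Each $A^T\theta$ is standard Gaussian. Lemma 1(i) gives $ED_i\le2\varepsilon\sqrt{2\log(4\cdot5^n)}\le5\varepsilon\sqrt n$. With (12), this yields
$$EH_I\le13\varepsilon\sqrt n. \tag{13}$$

Suppose $|v_i-v_j|\le\delta$. Then $\mathcal B_i(r)\subseteq\mathcal B_j(r+\delta)$, so for every $g$,
$$\langle g,v_i\rangle+F_{i,r}(g)\le\langle g,v_j\rangle+F_{j,r+\delta}(g).$$
Taking $g=A^T\theta$ and maximizing over $\theta\in\mathcal N$ gives
$$\tfrac12|A(v_i-v_j)|\le b_j(r+\delta)-b_i(r)+D_i+D_j .$$
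Adding the same inequality with $i$ and $j$ exchanged, we obtain
$$|p_i-p_j|\le(H_i+H_j)/\sqrt n\quad\text{whenever }|v_i-v_j|\le\delta. \tag{14}$$

*Step 4: extension.* Let $\sigma=2^{-8}$. Call $i$ *good* if $|p_i|\le32$ and $H_i\le\sigma\sqrt n$. By (13), $E|p_I|^2=1$, and Markov's inequality, $I$ fails to be good with probability at most $2^{-9}$. By (11), we can fix $A$ so that
$$\Pr\big(I,J\text{ are good and }|p_I-p_J|\ge1/8\big)\ge2^{-9}. \tag{15}$$
For good $i,j$, we have $|p_i-p_j|\le64$. If also $|v_i-v_j|\le\delta$, then $|p_i-p_j|\le2\sigma$ by (14). Thus all good pairs satisfy
$$|p_i-p_j|\le2\sigma+64|v_i-v_j|/\delta .$$

Choose a maximal set of good indices whose points $v_i$ are at mutual distances at least $\sigma\delta/32$. On this set, $v_i\mapsto p_i$ is $(128/\delta)$-Lipschitz. Let $\phi$ be an extension given by Lemma 2. Every good point is within $\sigma\delta/32$ of a chosen point, so
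$$|\phi(v_i)-p_i|\le4\sigma+2\sigma\quad\text{for all good }i.$$
On the event in (15), $|\phi(v_I)-\phi(v_J)|\ge1/8-12\sigma\ge1/16$. Hence $y_i=\delta\phi(v_i)/128$ is nonexpansive, and
$$\frac{V(y)}m=\tfrac12E|y_I-y_J|^2\ge2^{-32}\delta^2=\frac{2^{-76}}\psi\ge\frac c\Psi .\qquad∎$$

## Appendix D

The next lemma adapts the Gaussian projection method of [10, 11, 13] to random graphs and $n$ coordinates.

**Lemma 7.** *A network of degree at most $\Delta<\infty$ has $\gamma_n\le(6+4n^{-1}\log\Delta)\gamma_*$.*

*Proof.* Let $v$ attain $\gamma_m=\gamma_*$, and let $p_i=Av_i/\sqrt n$ for a standard Gaussian $n\times m$ matrix $A$. Then $EV(p)=1$ and $|p_i-p_j|^2=\xi_{ij}|v_i-v_j|^2$, where each $\xi_{ij}$ has law $\chi_n^2/n$. Put $s=2+4n^{-1}\log\Delta$. Since $z_+\le\frac4ne^{nz/4}$ and $Ee^{n\xi_{ij}/4}=2^{n/2}$, we have $E(\xi_{ij}-s)_+\le4/\Delta$.

Let $\Gamma_G$ denote the maximum inside (4). Because $W_{ij}\le1$,
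$$\Gamma_G(p)\le s\,\Gamma_G(v)+\sum_{\{i,j\}\in G}(\xi_{ij}-s)_+|v_i-v_j|^2 .$$
Weight $1/\Delta$ on every edge is feasible, so $\sum_{\{i,j\}\in G}|v_i-v_j|^2\le\Delta\Gamma_G(v)$. Averaging over $A$ and $G$ gives $\gamma_n\le E\Gamma(p)\le(s+4)\gamma_*$. ∎

## Appendix E

Let $\nu$ be the uniform probability measure on the cells of Example 1, and let $\|\cdot\|_\nu$ be the corresponding $L^2$ norm. We need a vector-valued Poincaré inequality whose constant does not depend on $n$. Its proof uses level sets, as in the scalar theory of [12].

**Lemma 8.** *Let $z_Q\in\mathbb R^n$ be indexed by the cells, with mean $\bar z$, and let $D_Q=\max_{Q'\sim Q}|z_Q-z_{Q'}|$. Then $\|z-\bar z\|_\nu^2\le40\|D\|_\nu^2$.*

*Proof.* For a set $S$ of cells, let $S^+=\{Q:Q\sim Q'\text{ for some }Q'\in S\}$. We first show that
$$\nu(S^+)\ge\min\{16^n\nu(S),\ 3/4\}. \tag{16}$$
We may assume $\nu(S)=\Phi(b)$ with $b$ finite. The cells of $S^+$ cover all points of the cube within distance $2\sqrt n$ of the union of $S$. The map $g\mapsto(\Phi(g_1),\dots,\Phi(g_k))$ is $(2\pi)^{-1/2}$-Lipschitz and sends Gaussian measure to volume. Since $2\sqrt{2\pi}>5$, Lemma 1(ii) gives $\nu(S^+)\ge\Phi(b+5\sqrt n)$.

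If $b\ge-4\sqrt n$, this is at least $\Phi(1)>3/4$. Otherwise, shifting the argument by $4\sqrt n$ multiplies the normal density on $(-\infty,b]$ by at least $e^{8n}>16^n$. This proves (16).

Put $p=\frac34\,16^{-n}$. For a unit vector $\theta$, let $t_\theta$ be the largest number with $\nu\{\langle\theta,z\rangle\ge t_\theta\}\ge p$. Define
$$h_\theta=(\langle\theta,z\rangle-t_\theta)_+,\qquad h_\theta^*(Q)=\max_{Q'\sim Q}h_\theta(Q').$$
For $s\ge0$, the set $\{h_\theta>s\}$ has measure less than $p$, and $\{h_\theta^*>s\}=\{h_\theta>s\}^+$. Integrating (16) against $2s\,ds$ gives $\|h_\theta^*\|_\nu\ge4^n\|h_\theta\|_\nu$. Since $h_\theta^*\le h_\theta+D$, it follows that $\|h_\theta\|_\nu\le\|D\|_\nu/(4^n-1)$. Thus, for either sign,
$$\Big\|\max_{\theta\in\mathcal N}h_{\pm\theta}\Big\|_\nu\le\frac{5^{n/2}}{4^n-1}\|D\|_\nu\le\tfrac34\|D\|_\nu. \tag{17}$$

By (16), the inequality $\langle\theta,z\rangle+D\ge t_\theta$ holds on a set of measure at least $3/4$. The same is true for $-\theta$. Hence $2D\ge t_\theta+t_{-\theta}$ on a set of measure at least $1/2$, which gives $t_\theta+t_{-\theta}\le2\sqrt2\|D\|_\nu$. By Lemma 3, any two cells satisfy
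$$\tfrac12|z_Q-z_{Q'}|\le2\sqrt2\|D\|_\nu+\max_{\theta\in\mathcal N}h_\theta(Q)+\max_{\theta\in\mathcal N}h_{-\theta}(Q').$$
Take $L^2(\nu\times\nu)$ norms and use (17). The result is $\|z-\bar z\|_\nu/\sqrt2\le(2\sqrt2+\frac32)\|D\|_\nu$, which implies the claim. ∎

*Proof of Proposition 1.* Cells that share a face are adjacent, so the union of the graphs is connected. The cells adjacent to $Q$ lie in a ball of radius $3.5\sqrt n$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. The number of these cells, and hence the degree, is therefore at most
$$q^k(3.5\sqrt n)^k(2\pi e/k)^{k/2}=(3.5\sqrt{2\pi e})^k\le15^k .$$

Let $r=\lfloor m/q^k\rfloor\ge1$. Each cell holds between $r$ and $2r$ agents. For a star with center $i$, the maximum in (4) equals $\max_j|y_i-y_j|^2$, taken over its leaves.

For $v_i=o_{Q(i)}$, this gives $\Gamma(v)\le9n$. Moreover,
$$V(v)\ge rq^k\cdot\frac{k(1-q^{-2})}{12}\ge\frac{mk}{32}.$$
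By (2), $\gamma_*\le288n/(mk)=288/(mq^2)$.

Now take any $y\in(\mathbb R^n)^m$. Let $z_Q$ be the mean of $y_i$ over the agents in $Q$, and let $M_i=\max_{Q'\sim Q(i)}|y_i-z_{Q'}|$. Jensen's inequality, first over the drawn agents and then over the agents of one cell, gives
$$m\Gamma(y)\ge\sum_iM_i^2\ge r\sum_QD_Q^2 .$$
Since $|y_i-z_{Q(i)}|\le M_i$, Lemma 8 yields
$$V(y)\le\sum_i|y_i-\bar z|^2\le\sum_i|y_i-z_{Q(i)}|^2+2r\sum_Q|z_Q-\bar z|^2\le81\sum_iM_i^2\le81m\,\Gamma(y).$$
Hence $\gamma_n\ge1/(81m)$. ∎
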